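\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Property}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\distort}{distort}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Iso}{\mathrm{Iso}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\he}{\hat\eta}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

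\title{A dimension-free bound on geodesic distances on isospectral and isoparametric manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that any two real symmetric or Hermitian matrices $A$ and $B$ with the same eigenvalues are joined by an isospectral curve of length at most $4\pi\|A-B\|_\F$. The constant depends neither on the size of the matrices nor on the gaps and multiplicities of the eigenvalues, and it cannot be lowered below $\pi/2$. The same bound holds on every orbit of a polar representation of a compact connected group, on every compact connected isoparametric submanifold of a Euclidean space, and on every conjugacy class of a simply connected compact Lie group. We deduce that the geodesic distance in an arbitrary spectral set is determined, up to an absolute factor, by the Frobenius distance and by the geodesic distance between ordered spectra. Finally, on the Stiefel manifold, we remove the condition $n\geq 2p$ from the bound of Mataigne, Absil and Miolane, and we show that their conjecture on appended rows is true for the canonical metric and false for the Euclidean metric.
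\end{abstract}

\section{Introduction}
Statistics and optimization on manifolds often deal with matrices whose eigenvalues or singular values are prescribed. Given $\lambda\in\R^n$, the \emph{isospectral manifold} is
\begin{equation}
\Iso(\lambda):=\{Q\diag(\lambda)Q^T \mid Q\in\SO(n)\}.
\end{equation}
It is a Grassmann manifold when $\lambda$ takes two values. In general, it is the standard matrix model of a flag manifold~\cite{LimYe} and the state space of Brockett's flow~\cite{Brockett}. Prescribing unit singular values instead gives the Stiefel manifold $\St(n,p):=\{U\in\R^{n\times p}\mid U^TU=I_p\}$. All these manifolds inherit a Riemannian metric from the Frobenius inner product. Geodesic distances are seldom explicit (see~\cite{WangLim} for the Stiefel manifold), so one wants to know how much is lost by using the Frobenius distance in their place.

Mataigne, Absil and Miolane~\cite[Thm.~6.4]{MAM} showed that the loss on $\St(n,p)$, $n\geq2p$, is at most a factor $\pi/2$. They append rows of zeros until the two points lie on a half circle contained in the manifold, a construction that rests on the quadratic equation $U^TU=I_p$. The same factor follows from principal angles on the Grassmann manifold. For matrices of bounded rank, Kerner, Pedersen and Ruas~\cite{KPR} obtained the factor $2\sqrt2$.

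A general spectrum raises a new difficulty. Rotating the eigenvectors $i$ and $j$ into each other has a cost proportional to $|\lambda_i-\lambda_j|$, so the metric may involve many unrelated scales. A comparison with the metric inherited from $\SO(n)$ loses the ratio between the largest and the smallest of these scales. The bound for sets of positive reach~\cite{BLW} only applies at distances of the order of the smallest gap. To our knowledge, no bound independent of $n$ and $\lambda$ was available. We show that one exists, and that the Stiefel bound is an instance of a property of all isoparametric submanifolds and their focal manifolds.

\paragraph{Contributions}
Our main result, Theorem~\ref{thm:main} with Corollary~\ref{cor:list}, reads for isospectral manifolds
\begin{equation}\label{eq:intro}
\|A-B\|_\F\leq d_{\Iso(\lambda)}(A,B)\leq 4\pi\|A-B\|_\F
\quad\text{for all } n,\ \lambda \text{ and } A,B\in\Iso(\lambda).
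\end{equation}
Section~\ref{sec:prelim} describes the manifolds that we consider. In Section~\ref{sec:folds}, we realize simultaneous exchanges of eigenvalues, termed \emph{folds}, by half circles, and we show that the constant in~\eqref{eq:intro} is at least $\pi/2$. Section~\ref{sec:key} contains the key inequality: if no fold brings a vector much closer to a target, then no permutation does. The main result is proven in Section~\ref{sec:upper} and extended to all spectral sets in Section~\ref{sec:spectral}. In Section~\ref{sec:stiefel}, we return to the Stiefel manifold and decide \cite[Conj.~6.2]{MAM} for its two classical metrics.

\paragraph{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm of a Euclidean space or of a tangent space. On matrices, they are the Frobenius ones. For a nonzero vector $\alpha$, we set $\ha:=\alpha/\|\alpha\|$. The standard basis vectors are $e_1,e_2,\dots$. The matrix exponential is $\exp$ and the Riemannian exponential at $B$ is $\Exp_B$.

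\section{Preliminaries on isospectral and isoparametric manifolds}\label{sec:prelim}
The material of this section is classical and can be found in~\cite{BCO,Bourbaki,Helgason,PalaisTerng}.

\subsection{Metrics and distances}
Let $\N$ be a Riemannian manifold with distance $d_\N$, and let $\cS\subseteq\N$. The \emph{geodesic distance} $d_\cS(A,B)$ is the infimum of the lengths of the curves in $\cS$ from $A$ to $B$. Clearly $d_\N\leq d_\cS$. Following Gromov~\cite{Gromov}, the \emph{distortion} of $\cS$ is
\[
\distort(\cS):=\sup_{A\neq B}\frac{d_\cS(A,B)}{d_\N(A,B)}.
\]
If $\cS$ is a compact connected submanifold, then $d_\cS$ is the Riemannian distance of the induced metric. It is continuous and the infimum is attained.

\subsection{Roots and reflections}
Let $\Sigma$ be a finite crystallographic root system in a Euclidean space $\fa$. It need not be reduced and need not span $\fa$. Let $\Lambda$ be one of the groups $\{0\}$ and $\pi\mathbb{Z}$. For $\alpha\in\Sigma$ and $k\in\Lambda$, define
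\[
\ell_{\alpha,k}(h):=\frac{\ip{\alpha}{h}-k}{\|\alpha\|},\qquad
s_{\alpha,k}(h):=h-2\ell_{\alpha,k}(h)\,\ha .
\]
The hyperplanes $\ell_{\alpha,k}=0$ are the \emph{mirrors}, and the reflections $s_{\alpha,k}$ generate a discrete group $W$ of isometries. A \emph{chamber} is the closure of a connected component of the complement of the mirrors.

\begin{prop}[{\cite[Chap.~V and VI]{Bourbaki}}]\label{prop:roots}
Let $\alpha,\eta\in\Sigma$.
\begin{enumerate}
\item[(a)] If $\ip{\alpha}{\eta}<0$, then $\alpha+\eta\in\Sigma\cup\{0\}$.
\item[(b)] If $\ip{\alpha}{\eta}\neq0$, then $\ip{\ha}{\he}^2\geq\frac14$.
\item[(c)] If $x$ and $z$ lie in a common chamber, then $\|z-wx\|\geq\|z-x\|$ for all $w\in W$.
\end{enumerate}
\end{prop}

The reader interested only in~\eqref{eq:intro} may take $\fa=\R^n$, $\Sigma=\{e_i-e_j\mid i\neq j\}$ and $\Lambda=\{0\}$. Then $W$ is the group of permutations and (c) is the rearrangement inequality.

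\subsection{Three families of manifolds}
Let $\fg=\fk\oplus\fp$ be a Cartan decomposition of a real semisimple Lie algebra without compact factors. On each simple factor, $\fp$ carries a positive multiple of the Killing form. The compact connected group $K$ generated by $\exp(\ad\fk)$ acts on $\fp$ by isometries. Let $\fa\subseteq\fp$ be a maximal abelian subspace and let $\Sigma\subset\fa$ be the system of restricted roots. We consider the following compact connected submanifolds $\M\subset\N$.

\textbf{Family 1.} Here $\N=\fp$, $\M$ is an orbit of $K$, and $\Lambda=\{0\}$. We allow $\fp$ and $\fa$ to be enlarged by a Euclidean summand on which $K$ acts trivially, such as the multiples of the identity matrix. Some examples follow.
\begin{center}
\begin{tabular}{lll}
$\fp$ & Action & Prescribed on an orbit\\\hline
Real symmetric or Hermitian & $QXQ^*$ & Eigenvalues\\
$\mathbb{C}^{n\times p}$, or $\R^{n\times p}$ with $n>p$ & $Q_1XQ_2^*$ & Singular values\\
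$\R^{n\times n}$ & $Q_1XQ_2^T$ & Singular values and determinant\\
Real skew-symmetric & $QXQ^T$ & Eigenvalues and Pfaffian
\end{tabular}
\end{center}

\textbf{Family 2.} Here $\N$ is the simply connected compact symmetric space dual to $(\fg,\fk)$, with base point $o$ and $T_o\N=\fp$. Again $\M$ is an orbit of $K$, and $\Lambda=\pi\mathbb{Z}$. This family contains the conjugacy classes of $\mathrm{SU}(n)$, and of every simply connected compact Lie group with a bi-invariant metric.

\textbf{Family 3.} Here $\N$ is a Euclidean space and $\M$ is an isoparametric hypersurface of a sphere with $3$, $4$ or $6$ distinct principal curvatures, or one of its focal manifolds. The space $\fa$ is a normal plane of the hypersurface in $\N$, the root system is $A_2$, $B_2$ or $G_2$ respectively, and $\Lambda=\{0\}$.

In the three families, $\Exp_B:T_B\N\to\N$ is $1$-Lipschitz. Indeed, it is a translation in Families~1 and~3, and in Family~2 the singular values of its differential have the form $|\sin s|/|s|$ or are equal to $1$. We also use the existence of \emph{sections}; see \cite[Chap.~5 and~6]{PalaisTerng} and, for Family~2, \cite[Chap.~VII, \S8]{Helgason}.

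\begin{prop}\label{prop:section}
Let $B\in\M$ and let $v\in T_B\N$ be normal to $\M$. There are a totally geodesic isometric immersion $\varphi:\fa\to\N$ and $x\in\fa$ with $\varphi(x)=B$ such that, if $\fa$ is identified with its image by $\mathrm{d}\varphi_x$, then
\begin{enumerate}
\item[(a)] $\fa$ is normal to $\M$ and contains $v$, and $\Exp_B(h)=\varphi(x+h)$ for all $h\in\fa$;
\item[(b)] $\varphi^{-1}(\M)=Wx$, and $d_\N(\varphi(z),\M)=\min_{w\in W}\|z-wx\|$ for all $z\in\fa$.
\end{enumerate}
Up to an element of $K$, the map $\varphi$ is the inclusion in Family~1 and the restriction of $\Exp_o$ in Family~2. In the latter case, $2\pi\alpha/\|\alpha\|^2$ is a period of $\varphi$ for all $\alpha\in\Sigma$.
\end{prop}

On $\Iso(\lambda)$, the normal vectors at $B$ are the symmetric matrices that commute with $B$. Thus (a) is simultaneous diagonalization and (b) is the Hoffman--Wielandt inequality.

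\section{Folds and half circles}\label{sec:folds}
Two roots $\alpha,\eta$ are \emph{strongly orthogonal} if $\alpha\pm\eta\notin\Sigma\cup\{0\}$. They are then orthogonal by Property~\ref{prop:roots}.(a). A \emph{fold} is a product
\[
\sigma=\prod_{\alpha\in S}s_{\alpha,k_\alpha},\qquad k_\alpha\in\Lambda,
\]
over a set $S$ of pairwise strongly orthogonal roots. If $\dim\fa\leq2$, we further require $S$ to have at most one element. Writing $\ell_\alpha$ for $\ell_{\alpha,k_\alpha}$, we have
\begin{equation}\label{eq:fold}
\sigma x=x-2\sum_{\alpha\in S}\ell_\alpha(x)\,\ha,\qquad
\|z-\sigma x\|^2=\|z-x\|^2+4\sum_{\alpha\in S}\ell_\alpha(x)\ell_\alpha(z).
\end{equation}

On $\Iso(\lambda)$, a fold exchanges disjoint pairs of eigenvalues. Running the corresponding Givens rotations at the same time traces a planar half circle. The next lemma is the general form of this observation. Its ingredients are the root rotations used by Bott and Samelson~\cite{BottSamelson}.

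\begin{lem}\label{lem:circle}
Let $\varphi$ and $x$ be as in Property~\ref{prop:section}. For every fold $\sigma$, we have
\[
d_\M(\varphi(x),\varphi(\sigma x))\leq\frac\pi2\|x-\sigma x\|.
\]
\end{lem}

\begin{proof}
Consider first Families 1 and 2. Since $K$ preserves $\M$, we may assume that $\varphi$ is the inclusion or the restriction of $\Exp_o$. Let $\theta$ be the Cartan involution. For $\alpha\in S$, take $X_\alpha\neq0$ in the root space $\fg_\alpha$ and set
\[
E_\alpha:=X_\alpha+\theta X_\alpha\in\fk,\qquad
u_\alpha:=\|\alpha\|(\theta X_\alpha-X_\alpha)\in\fp .
\]
Scale $X_\alpha$ so that $\|u_\alpha\|=1$. Then $[E_\alpha,h]=\ip{\ha}{h}u_\alpha$ for all $h\in\fa$. Moreover, $[E_\alpha,u_\alpha]$ is a multiple of $[X_\alpha,\theta X_\alpha]$, hence of $\alpha$, and the skew-symmetry of $\ad E_\alpha$ gives $[E_\alpha,u_\alpha]=-\ha$. For distinct $\alpha,\eta\in S$, we have $\ip{u_\alpha}{u_\eta}=0$ and, by strong orthogonality, $[E_\alpha,u_\eta]=0$. With $E:=\sum_{\alpha\in S}E_\alpha$, it follows that
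\[
c(t):=\exp(t\ad E)\,x=x+\sum_{\alpha\in S}\ip{\ha}{x}\big((\cos t-1)\,\ha+\sin t\;u_\alpha\big).
\]

In Family 1, $c:[0,\pi]\to\M$ goes from $x$ to $\sigma x$ at the constant speed $\frac12\|x-\sigma x\|$, which proves the claim.

In Family 2, the curve $\gamma:=\Exp_o\circ\,c$ is an orbit of a one-parameter subgroup of $K$. It therefore stays in $\M$ and has constant speed. Since $\sigma x-c(\pi)=\sum_{\alpha\in S}2k_\alpha\alpha/\|\alpha\|^2$ is a period of $\varphi$, we have $\gamma(\pi)=\varphi(\sigma x)$. Up to parallel transport, the differential of $\Exp_o$ at $x$ multiplies $u_\alpha$ by $\sin\ip{\alpha}{x}/\ip{\alpha}{x}$. As $k_\alpha\in\pi\mathbb{Z}$, we obtain
\[
\|\dot\gamma\|^2=\sum_{\alpha\in S}\frac{\sin^2\ip{\alpha}{x}}{\|\alpha\|^2}
\leq\sum_{\alpha\in S}\ell_\alpha(x)^2=\frac14\|x-\sigma x\|^2,
\]
and the claim follows.

In Family 3, a nontrivial fold is a single reflection. If $x$ lies on no mirror, then $\varphi(x)$ and $\varphi(\sigma x)$ are antipodal points of a curvature sphere, which is a round sphere of positive dimension contained in $\M$~\cite[Chap.~6]{PalaisTerng}. They are thus joined by a half circle in $\M$. On a focal manifold, take a limit of such half circles in the parallel hypersurfaces.
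\end{proof}

Some of these half circles are minimal geodesics. This follows from the empty-ball argument of \cite[Lem.~6.7]{MAM}.

\begin{thm}\label{thm:lower}
If $\M$ belongs to Family 1 or 3 and is not a point, then there are $A\neq B$ in $\M$ with $d_\M(A,B)=\frac\pi2\|A-B\|$.
\end{thm}

\begin{proof}
Identify $\fa$ with a section and take $x\in\M\cap\fa$. Choose a chamber containing $x$ and a simple root $\alpha$ of this chamber with $\ip{\alpha}{x}>0$. Distinct simple roots have nonpositive inner products, so the midpoint $y=x-\ip{\ha}{x}\ha$ of $x$ and $s_{\alpha,0}x$ lies in the same chamber. By Properties~\ref{prop:roots}.(c) and~\ref{prop:section}.(b), $\M$ avoids the open ball of center $y$ and radius $\|x-y\|$. The radial projection of a curve of $\M$ onto the boundary of this ball does not increase its length. Hence $d_\M(x,s_{\alpha,0}x)\geq\pi\|x-y\|$, and Lemma~\ref{lem:circle} gives equality.
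\end{proof}

\section{A lower bound on the distance to an orbit of a reflection group}\label{sec:key}
If no reflection brings $x$ closer to $z$, then no element of $W$ does. We need a stable version of this fact with constants independent of the dimension. Single reflections cannot provide one, since many small gains may add up, but folds can. The idea is related to the use of matchings of violated pairs in monotonicity testing~\cite{BRY,Fischer}. We start with the step that plays the role of rounding a fractional matching.

\begin{lem}\label{lem:select}
Let $T\subseteq\Sigma$ be a nonempty set of roots with pairwise nonnegative inner products. Let $f=\sum_{\alpha\in T}b_\alpha\ha$ with $b_\alpha>0$, and let $g_\alpha\geq0$ for $\alpha\in T$. There is a set $S\subseteq T$ of pairwise orthogonal roots such that
\[
\sum_{\alpha\in T}\frac{b_\alpha}{\ip{\ha}{f}}\,g_\alpha\leq4\sum_{\alpha\in S}g_\alpha .
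\]
If $\dim\fa\leq2$, then $S$ can be chosen with one element.
\end{lem}

\begin{proof}
Since $\ip{\ha}{f}\geq b_\alpha>0$, the weights $\omega_\alpha:=b_\alpha/\ip{\ha}{f}$ are well defined and positive. Let $Y$ be the matrix with columns $\sqrt{\omega_\alpha}\,\ha$, $\alpha\in T$, and let $\xi_\alpha:=b_\alpha/\sqrt{\omega_\alpha}$. Then $Y\xi=f$ and $Y^Tf=\xi$. Thus $Y^TY$ has nonnegative entries and a positive eigenvector with eigenvalue $1$, so its spectral radius is $1$. Consequently,
\begin{equation}\label{eq:frame}
\sum_{\alpha\in T}\omega_\alpha\,\ha\ha^T=YY^T\preceq I .
\end{equation}
By Property~\ref{prop:roots}.(b), every $\eta\in T$ satisfies
\begin{equation}\label{eq:nbhd}
\sum_{\alpha\in T,\ \ip{\alpha}{\eta}\neq0}\omega_\alpha
\leq4\sum_{\alpha\in T}\omega_\alpha\ip{\ha}{\he}^2\leq4 .
\end{equation}

We build $S$ greedily. Among the remaining roots, put in $S$ a root $\eta$ with the largest $g_\eta$. Then discard $\eta$ and all the remaining roots that are not orthogonal to it. By~\eqref{eq:nbhd}, the roots discarded at this step contribute at most $4g_\eta$ to $\sum_{\alpha\in T}\omega_\alpha g_\alpha$. Summing over the steps proves the inequality. If $\dim\fa\leq2$, the trace of~\eqref{eq:frame} gives $\sum_{\alpha\in T}\omega_\alpha\leq2$, and the first selected root is enough.
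\end{proof}

We apply Lemma~\ref{lem:select} to the smallest correction, keeping the midpoint fixed, that brings a segment into one chamber.

\begin{thm}\label{thm:key}
Let $x,z\in\fa$, $L:=\|z-x\|$ and $0\leq\varepsilon\leq L/2$. If $\|z-\sigma x\|^2\geq L^2-\varepsilon^2$ for every fold $\sigma$, then
\[
\|z-wx\|\geq\sqrt{L^2-4\varepsilon^2}-2\varepsilon\quad\text{for all } w\in W.
\]
\end{thm}

\begin{proof}
Let $y:=\frac{z+x}{2}$ and $r:=\frac{z-x}{2}$. For $\alpha\in\Sigma$, choose $k_\alpha\in\Lambda$ nearest to $\ip{\alpha}{y}$ and set $\rho(\alpha):=|\ip{\alpha}{y}-k_\alpha|$. Because $\Lambda$ is a group, $\rho(-\alpha)=\rho(\alpha)$, and $\rho(\alpha+\eta)\leq\rho(\alpha)+\rho(\eta)$ whenever $\alpha+\eta\in\Sigma$. Let $q$ be the point nearest to $r$ in the polyhedron
\[
\Pi:=\{h\in\fa\mid\ip{\alpha}{h}\leq\rho(\alpha)\text{ for all }\alpha\in\Sigma\},
\]
and let $f:=r-q$. Since $0\in\Pi$, we have $\ip{f}{q}\geq0$, and therefore
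\begin{equation}\label{eq:f}
\|f\|^2\leq\|r\|^2-\|q\|^2 .
\end{equation}
As $|\ip{\alpha}{q}|\leq\rho(\alpha)$ for all $\alpha$, a chamber that contains $y$ also contains $y+q$ and $y-q$. We have $z=(y+q)+f$ and $x=(y-q)-f$. Property~\ref{prop:roots}.(c) and the triangle inequality yield
\begin{equation}\label{eq:w}
\|z-wx\|\geq2\|q\|-2\|f\|\quad\text{for all }w\in W.
\end{equation}
In view of \eqref{eq:f}, \eqref{eq:w} and $\|r\|=L/2$, it remains to prove that
\begin{equation}\label{eq:goal}
\|r\|^2-\|q\|^2\leq\varepsilon^2 .
\end{equation}
This is trivial if $f=0$, so we assume $f\neq0$.

Call $\alpha$ \emph{active} if $\ip{\alpha}{q}=\rho(\alpha)$. If $\alpha$ and $\eta$ are active and $\alpha+\eta\in\Sigma$, then $\alpha+\eta$ is active, because
\[
\rho(\alpha+\eta)\geq\ip{\alpha+\eta}{q}=\rho(\alpha)+\rho(\eta)\geq\rho(\alpha+\eta).
\]
The vector $f$ lies in the normal cone of $\Pi$ at $q$. Hence $f=\sum c_\alpha\alpha$ with $c_\alpha\geq0$, where the sum runs over the active roots. Choose such a representation with $\sum c_\alpha$ minimal, and let $T:=\{\alpha\mid c_\alpha>0\}$.

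Distinct $\alpha,\eta\in T$ satisfy $\alpha+\eta\notin\Sigma\cup\{0\}$. Otherwise, we could subtract $\min\{c_\alpha,c_\eta\}$ from both coefficients, add it to $c_{\alpha+\eta}$ if $\alpha+\eta\neq0$, and lower $\sum c_\alpha$. By Property~\ref{prop:roots}.(a), the roots of $T$ have nonnegative inner products. Moreover, orthogonal roots $\alpha,\eta\in T$ are strongly orthogonal, since $s_{\eta,0}$ preserves $\Sigma$ and maps $\alpha+\eta$ to $\alpha-\eta$.

For $\alpha\in T$, define $b_\alpha:=c_\alpha\|\alpha\|$ and
\[
g_\alpha:=\ip{\ha}{r}^2-\ip{\ha}{q}^2=\ip{\ha}{f}\ip{\ha}{r+q}.
\]
We have $g_\alpha\geq0$ because $\ip{\ha}{f}>0$ and $\ip{\ha}{q}\geq0$. Lemma~\ref{lem:select} provides $S\subseteq T$ with
\[
4\sum_{\alpha\in S}g_\alpha\geq\sum_{\alpha\in T}b_\alpha\ip{\ha}{r+q}=\ip{f}{r+q}=\|r\|^2-\|q\|^2,
\]
and $\sigma:=\prod_{\alpha\in S}s_{\alpha,k_\alpha}$ is a fold. Since $\alpha\in S$ is active, $|\ell_\alpha(y)|=\ip{\ha}{q}$, so that
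\[
\ell_\alpha(x)\ell_\alpha(z)=\ell_\alpha(y)^2-\ip{\ha}{r}^2=-g_\alpha .
\]
By~\eqref{eq:fold} and the hypothesis, $4\sum_{\alpha\in S}g_\alpha=L^2-\|z-\sigma x\|^2\leq\varepsilon^2$. This proves~\eqref{eq:goal}.
\end{proof}

\section{An upper bound on the geodesic distance by the ambient distance}\label{sec:upper}
\subsection{The upper bound}
We show that, from any point of $\M$, the ambient distance to a target can be decreased at an average rate of more than $1/(4\pi)$ per unit of length. Either the gradient is large enough, or a fold achieves this rate.

\begin{lem}\label{lem:descent}
Let $\M$ belong to Family 1, 2 or 3. For all $A\neq B$ in $\M$, there is $B'\in\M$ with
\[
d_\M(B,B')<4\pi\big(d_\N(A,B)-d_\N(A,B')\big).
\]
\end{lem}

\begin{proof}
Let $\delta:=d_\N(A,B)$ and write $A=\Exp_B(V)$ with $\|V\|=\delta$. In a Euclidean space, $V=A-B$. Decompose $V=u+v$, where $u$ is tangent and $v$ is normal to $\M$.

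\textbf{Case 1: $\|u\|>\delta/(4\pi)$.} Let $\gamma$ be a smooth unit-speed curve in $\M$ with $\gamma(0)=B$ and $\dot\gamma(0)=\hat u$. Since $\Exp_B$ is $1$-Lipschitz,
\[
d_\N(A,\gamma(t))\leq\|V-t\hat u\|+o(t)=\delta-t\,\frac{\|u\|}{\delta}+o(t).
\]
We take $B':=\gamma(t)$ with $t>0$ small enough.

\textbf{Case 2: $\|u\|\leq\delta/(4\pi)$.} Then $\|u\|^2\leq\delta^2/150$. Take $\varphi$ and $x$ from Property~\ref{prop:section} and let $z:=x+\frac34v$. Since $A\in\M$, we have
\begin{equation}\label{eq:near}
\min_{w\in W}\|z-wx\|\leq d_\N(\varphi(z),A)\leq\big\|V-\tfrac34v\big\|
=\tfrac14\sqrt{\delta^2+15\|u\|^2}<0.263\,\delta .
\end{equation}
On the other hand, $L:=\frac34\|v\|$ and $\varepsilon:=\frac{3}{16}\delta$ satisfy $\varepsilon\leq L/2$ and
\[
\sqrt{L^2-4\varepsilon^2}-2\varepsilon\geq
\Big(\tfrac34\sqrt{\tfrac{149}{150}-\tfrac14}-\tfrac38\Big)\delta>0.27\,\delta .
\]
By~\eqref{eq:near}, the conclusion of Theorem~\ref{thm:key} fails. Hence there is a fold $\sigma$ with $\|z-\sigma x\|^2<L^2-\varepsilon^2$. With $m:=\sigma x-x$, this inequality reads $\frac32\ip{v}{m}>\|m\|^2+\frac{9}{256}\delta^2$. Multiplying by $\frac43$, we obtain
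\[
2\ip{v}{m}-\|m\|^2>\tfrac13\|m\|^2+\tfrac{3}{64}\delta^2\geq\tfrac14\delta\|m\| .
\]
Let $B':=\varphi(\sigma x)=\Exp_B(m)\in\M$. The vector $m$ is normal to $\M$, so
\[
d_\N(A,B')^2\leq\|V-m\|^2=\delta^2-2\ip{v}{m}+\|m\|^2<\delta^2-\tfrac14\delta\|m\| .
\]
It follows that $\delta-d_\N(A,B')>\frac18\|m\|$, while $d_\M(B,B')\leq\frac\pi2\|m\|$ by Lemma~\ref{lem:circle}.
\end{proof}

Lemma~\ref{lem:descent} gives no lower bound on the size of a step. None is needed, thanks to the penalization argument behind Ekeland's variational principle~\cite{Ekeland}.

\begin{thm}\label{thm:main}
Let $\M\subset\N$ belong to Family 1, 2 or 3. For all $A,B\in\M$, we have
\[
d_\N(A,B)\leq d_\M(A,B)\leq4\pi\,d_\N(A,B).
\]
\end{thm}

\begin{proof}
The continuous function $\Phi(X):=d_\M(B,X)+4\pi\,d_\N(A,X)$ has a minimizer $X$ on the compact set $\M$. If $X\neq A$, Lemma~\ref{lem:descent} applied to $A$ and $X$ gives $X'\in\M$ with
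\[
\Phi(X')\leq d_\M(B,X)+d_\M(X,X')+4\pi\,d_\N(A,X')<\Phi(X),
\]
which is impossible. Hence $X=A$ and $d_\M(A,B)=\Phi(A)\leq\Phi(B)=4\pi\,d_\N(A,B)$.
\end{proof}

An orthogonal representation is \emph{polar} if some linear subspace meets every orbit, and always orthogonally. A submanifold of a Euclidean space is \emph{isoparametric} if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. Known structure theorems reduce both notions to Families 1 and 3.

\begin{cor}\label{cor:list}
Each of the following manifolds has distortion at most $4\pi$:
\begin{enumerate}
\item[(a)] every orbit of a polar representation of a compact connected Lie group, in particular $\Iso(\lambda)$ and every connected component of the set of real or complex matrices with prescribed singular values;
\item[(b)] every compact connected isoparametric submanifold of a Euclidean space, and each of its focal manifolds;
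\item[(c)] every conjugacy class of a simply connected compact Lie group with a bi-invariant metric.
\end{enumerate}
In (a) and (b), the distortion is at least $\pi/2$ unless the manifold is a point.
\end{cor}

\begin{proof}
By Dadok's theorem~\cite{Dadok}, the orbits in (a) are congruent to members of Family~1. The classes in (c) belong to Family~2.

For (b), an isoparametric submanifold is an orthogonal product of irreducible ones, and its focal manifolds split accordingly~\cite{Terng,PalaisTerng}. Consider an irreducible factor inside its affine hull. In codimension $1$, it is a round sphere, which belongs to Family~1. In codimension $2$, it belongs to Family~3 by M\"unzner's theorem~\cite{Munzner}. In codimension at least $3$, the factor and its focal manifolds belong to Family~1 by Thorbergsson's theorem~\cite{Thorbergsson}. Both squared distances are additive over orthogonal products, so Theorems~\ref{thm:main} and~\ref{thm:lower} give the claims.
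\end{proof}

\subsection{The role of the hypotheses}
Polarity cannot be dropped. The curve $t\mapsto(\epsilon e^{it},e^{2it})\in\mathbb{C}^2$ is an orbit of a circle group. Its points $t=0$ and $t=\pi$ are at Euclidean distance $2\epsilon$ and at geodesic distance more than $2\pi$.

Simple connectivity cannot be dropped in (c). In $\SO(3)$, the rotations of angle $\pi-\epsilon$ about two opposite unit vectors are at distance $O(\epsilon)$. They are antipodal in their conjugacy class, which is a sphere whose radius stays bounded away from $0$.

Finally, the Frobenius distance to a given matrix has no spurious local minimizer on $\Iso(\lambda)$; see~\cite{Brockett}. One may wonder whether this property alone implies a bound such as~\eqref{eq:intro}. Appendix~\ref{app:benign} shows that it does not.

\section{Bounds on the geodesic distance in spectral sets}\label{sec:spectral}
We now let the spectrum vary. In the setting of Family~1, fix a chamber and let $\lambda(X)$ be the unique point of the orbit of $X\in\fp$ in this chamber. For instance, $\lambda(X)$ lists the eigenvalues of a symmetric matrix, or the singular values of an $n\times p$ matrix with $n>p$, in decreasing order. A set $\cS\subseteq\fp$ is \emph{spectral} if it is a union of orbits. Gowda and Jeong~\cite{GowdaJeong} showed, in simple Euclidean Jordan algebras, that connectedness passes from $\lambda(\cS)$ to $\cS$. Theorem~\ref{thm:main} makes this transfer quantitative, without any regularity assumption on $\cS$.

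\begin{thm}\label{thm:spectral}
Let $\cS$ be a spectral set, let $A,B\in\cS$ and let $D:=d_{\lambda(\cS)}(\lambda(A),\lambda(B))$. Then
\[
\max\{D,\|A-B\|\}\leq d_\cS(A,B)\leq D+8\pi\|A-B\| .
\]
\end{thm}

\begin{proof}
By Properties~\ref{prop:roots}.(c) and~\ref{prop:section}.(b), $\|\lambda(X)-\lambda(Y)\|$ is the distance between the orbits of $X$ and $Y$. Thus $\lambda$ is $1$-Lipschitz and does not increase lengths, which gives the lower bound.

Write $A=k\cdot\lambda(A)$ with $k\in K$ and let $A':=k\cdot\lambda(B)$. The isometry $k$ maps $\lambda(\cS)$ into $\cS$, so $d_\cS(A,A')\leq D$. The points $A'$ and $B$ lie on the same orbit, and
\[
\|A'-B\|\leq\|\lambda(B)-\lambda(A)\|+\|A-B\|\leq2\|A-B\| .
\]
Theorem~\ref{thm:main} yields $d_\cS(A',B)\leq8\pi\|A-B\|$.
\end{proof}

\begin{cor}\label{cor:convex}
If $\cS$ is spectral and $\lambda(\cS)$ is convex, then $\distort(\cS)\leq1+8\pi$.
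\end{cor}

\begin{proof}
In this case, $D=\|\lambda(A)-\lambda(B)\|\leq\|A-B\|$.
\end{proof}

Only the set of \emph{ordered} spectra has to be convex. Corollary~\ref{cor:convex} therefore covers the symmetric matrices with a prescribed inertia, with a prescribed ordered list of multiplicities, or with a gap $\lambda_j-\lambda_{j+1}\geq g$. It also covers the $n\times p$ matrices, $n>p$, with a prescribed rank or with condition number at most $\kappa$. For rank constraints, the constant of~\cite{KPR} is smaller.

\section{The Stiefel manifold with $n<2p$}\label{sec:stiefel}
Theorem~\ref{thm:main} applies to $\St(n,p)$ for all $n>p$. In this special case, a direct argument gives the optimal constant.

\begin{thm}\label{thm:stiefel}
Let $n>p$. For all $U,\tU\in\St(n,p)$, we have $d_{\St(n,p)}(U,\tU)\leq\frac\pi2\|U-\tU\|_\F$.
\end{thm}

\begin{proof}
Take $Q\in\SO(n)$ with $QU=\tU$, and write $Q=\exp(\Omega)$ where $\Omega$ is real skew-symmetric with eigenvalues in $i[-\pi,\pi]$. Since $\vartheta^2\leq\frac{\pi^2}{4}(2-2\cos\vartheta)$ on $[-\pi,\pi]$, we have $\Omega^T\Omega\preceq\frac{\pi^2}{4}(Q-I)^T(Q-I)$. Hence the curve $t\mapsto\exp(t\Omega)U$, $t\in[0,1]$, has length $\|\Omega U\|_\F\leq\frac\pi2\|(Q-I)U\|_\F$.
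\end{proof}

Together with the lower bound \cite[Thm.~5.3]{MAM}, this shows that the Euclidean diameter is $\pi\sqrt p$ for all $n>p$. The argument does not extend to $\Iso(\lambda)$, where the angles of $X\mapsto QXQ^T$ are sums of two angles of $Q$ and reach $2\pi$.

A different way to remove the condition $n\geq2p$ was proposed in~\cite{MAM}. For $\beta>0$, let $d_\beta$ be the distance induced by the metric~\cite{Huper}
\[
\|\Delta\|_\beta^2:=\beta\|U^T\Delta\|_\F^2+\|(I-UU^T)\Delta\|_\F^2,\qquad\Delta\in T_U\St(n,p).
\]
The Euclidean metric is $\beta=1$ and the canonical metric is $\beta=\frac12$. Let $U_m\in\St(n+m,p)$ denote $U$ with $m$ rows of zeros appended. Conjecture~6.2 of~\cite{MAM} states that, for $\beta\leq1$,
\begin{equation}\label{eq:conj}
d_\beta(U,\tU)=d_\beta(U_m,\tU_m)
\end{equation}
whenever $U$ and $\tU$ lie in the same connected component of $\St(n,p)$. The proof of part (a) below uses two known tools: the compression of Cayley transforms~\cite{Neretin}, and the description of these metrics as Cheeger deformations~\cite{Nguyen}.

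\begin{thm}\label{thm:conj}
\leavevmode
\begin{enumerate}
\item[(a)] If $0<\beta\leq\frac12$, then \eqref{eq:conj} holds for all $n\geq p$ and all $m$.
\item[(b)] If $\beta=1$ and $p<n<2p$, then \eqref{eq:conj} fails for some pair $U,\tU$ and all $m\geq1$.
\end{enumerate}
\end{thm}

\begin{proof}
Appending zeros preserves lengths, so $d_\beta(U_m,\tU_m)$ is nonincreasing in $m$. In both parts, it is enough to consider $m=1$.

(a) Let first $\beta=\frac12$. For $Q\in\SO(n)$, let $\nu(Q)$ be the smallest Frobenius norm of a real skew-symmetric logarithm of $Q$. This is the geodesic distance from $I$ to $Q$, hence a continuous function. The canonical metric is a quotient metric~\cite{EAS}, and therefore
\[
\sqrt2\,d_{1/2}(U,\tU)=\min\{\nu(Q)\mid Q\in\SO(n),\ QU=\tU\}.
\]
By continuity, we may assume that $\tU=Q_0U$ with $Q_0\in\SO(n)$ and $\det(I+Q_0)\neq0$. The set $\{Q\in\SO(n+1)\mid QU_1=\tU_1\}$ is a coset of the connected group $\SO(n+1-p)$. On this set, the analytic function $\det(I+Q)$ is nonzero at $\diag(Q_0,1)$, hence on a dense subset.

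For $Q$ in this subset, $Z:=(Q-I)(Q+I)^{-1}$ is skew-symmetric and $Z(\tU_1+U_1)=\tU_1-U_1$. Its leading $n\times n$ block $Z'$ thus satisfies $Z'(\tU+U)=\tU-U$. Equivalently, $Q':=(I-Z')^{-1}(I+Z')\in\SO(n)$ maps $U$ to $\tU$. The ordered singular values $\sigma_j$ cannot increase when passing to a submatrix, so
\[
\nu(Q')^2=4\sum_{j=1}^{n}\arctan^2\sigma_j(Z')\leq4\sum_{j=1}^{n+1}\arctan^2\sigma_j(Z)=\nu(Q)^2 .
\]
Taking the infimum over $Q$ gives $d_{1/2}(U,\tU)\leq d_{1/2}(U_1,\tU_1)$.

Let now $\beta<\frac12$ and $\mu:=\beta/(1-2\beta)$. Consider a factorization $\gamma=\zeta R$ of a curve $\gamma:[0,1]\to\St(n,p)$, with $\zeta(t)\in\St(n,p)$, $R(t)\in\SO(p)$ and $R(0)=I$. With $H:=\gamma^T\dot\gamma$ and $X:=R^T\dot R$, we have
\[
\|\dot\zeta\|_{1/2}^2+\mu\|\dot R\|_\F^2
=\tfrac12\|H-X\|_\F^2+\mu\|X\|_\F^2+\|(I-\gamma\gamma^T)\dot\gamma\|_\F^2
\geq\|\dot\gamma\|_\beta^2 .
\]
Equality holds for $X=(1-2\beta)H$, which can be arranged for every $\gamma$ by solving a linear differential equation for $R$. Minimizing the energies yields
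\[
d_\beta(U,\tU)^2=\min_{R\in\SO(p)}\big(d_{1/2}(U,\tU R^T)^2+\mu\,\nu(R)^2\big).
\]
By the case $\beta=\frac12$, the right-hand side is unchanged when a row of zeros is appended.

(b) Let $k:=n-p$, so that $1\leq k\leq p-1$, and define
\[
U:=[e_1\ \cdots\ e_p],\qquad
\tU:=[e_{p+1}\ \cdots\ e_{p+k}\ \ e_{k+1}\ \cdots\ e_{p-1}\ \ {-e_p}].
\]
Each column $\gamma_j$ of a curve $\gamma$ from $U$ to $\tU$ moves on the unit sphere. Hence $\int_0^1\|\dot\gamma\|_\F^2\,\mathrm{d}t\geq\pi^2(1+k/4)$, with equality if and only if every column is a constant-speed minimal geodesic of the sphere, that is,
\begin{gather*}
\gamma_j(t)=\cos(\tfrac{\pi t}{2})\,e_j+\sin(\tfrac{\pi t}{2})\,e_{p+j}\quad(j\leq k),\qquad
\gamma_j(t)=e_j\quad(k<j<p),\\
\gamma_p(t)=\cos(\pi t)\,e_p+\sin(\pi t)\,a,
\end{gather*}
where $a$ is a unit vector orthogonal to $e_p$. These columns are orthogonal for all $t$ if and only if $a$ is orthogonal to $e_1,\dots,e_n$. This is impossible in $\R^n$, whereas $a=e_{n+1}$ is available in $\R^{n+1}$. Since the minimal energy in $\St(n,p)$ is attained, we conclude that
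\[
d_1(U,\tU)>\pi\sqrt{1+k/4}=d_1(U_1,\tU_1).\qedhere
\]
\end{proof}

\section{Conclusion}
On every connected manifold of symmetric matrices with prescribed eigenvalues, or of matrices with prescribed singular values, the Frobenius distance approximates the geodesic distance within the factor $4\pi$. The reason is geometric: the proof only uses flat sections, half circles and the inequality of Theorem~\ref{thm:key} on reflection groups. This is why it extends to isoparametric submanifolds, conjugacy classes and spectral sets. As an application, every function whose Riemannian gradient has norm at most $1$ on one of these matrix manifolds is $4\pi$-Lipschitz for the Frobenius distance, however small the gaps of the spectrum are.

Two questions are left open. First, the best absolute constant lies in $[\pi/2,4\pi]$ by Theorems~\ref{thm:lower} and~\ref{thm:main}, and we do not know whether it equals the Stiefel value $\pi/2$. Second, by the continuity of $d_\beta$ in $\beta$ \cite[Cor.~3.3]{MAM}, the identity~\eqref{eq:conj} also fails for $\beta$ close to $1$ when $p<n<2p$. We have not determined the values of $\beta\in(\frac12,1)$ for which it holds.

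\appendix
\section{A set with large distortion and no spurious local minimizer}\label{app:benign}
\begin{lem}
Let $n\geq3$ and $\cS_n:=\{z\in[-1,1]^n\mid\|z\|^2=n-\frac32\}$. For every $c\in\R^n$, every local minimizer of $\|z-c\|$ on $\cS_n$ is a global minimizer. However, $\distort(\cS_n)\geq(n-2)/\sqrt{8n}$.
\end{lem}

\begin{proof}
A local minimizer $z$ is a local maximizer of $\ip{c}{\cdot}$. Let $J:=\{i\mid|z_i|<1\}$. Since $\sum_{i\in J}(1-z_i^2)=\frac32$, we have $|J|\geq2$ and $z_J\neq0$. The gradients of the active constraints are thus independent, and the first-order conditions give $c=\mu z+\sum_{i\notin J}\kappa_iz_ie_i$ with $\kappa_i\geq0$. Moreover, $z_J$ locally maximizes $\ip{\mu z_J}{\cdot}$ on a sphere of positive dimension, so $\mu\geq0$. For all $z'\in\cS_n$, it follows that $\ip{c}{z'}\leq\mu\|z\|^2+\sum_{i\notin J}\kappa_i=\ip{c}{z}$.

Now let $z=(1,\dots,1,\frac12,\frac12)$. Along a curve from $z$ to $-z$ in $\cS_n$, each of the first $n-2$ coordinates crosses $[-\frac12,\frac12]$. At most two coordinates lie in this interval at any time. The length of the curve is therefore at least $(n-2)/\sqrt2$, whereas $\|2z\|\leq2\sqrt n$.
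\end{proof}

\end{document}
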